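# Optimal Composite Passive Algorithms for Minimizing Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite non-adaptive algorithms for minimizing Brownian motion on the unit interval, judged by the upper limit of $\sqrt n$ times the mean error after $n$ observations. We show that one deterministic algorithm is optimal among all such algorithms, random ones included. The optimal constant is given by a variational formula and lies between $0.548$ and $0.553$. An explicit algorithm has constant below $0.553$.

**Key words:** Brownian motion, Composite algorithms, One-dimensional global optimization, Passive algorithms

## 1. Introduction

This paper concerns the cost of not knowing in advance how many observations will be made in a passive search for the minimum of a Brownian path $X$ on $[0,1]$. A passive (non-adaptive) algorithm chooses its sites without looking at the observed values. It is *composite* if its sites are the initial segments of one infinite sequence $t_1,t_2,\dots$. The error $\Delta_n$ is the smallest of the first $n$ observed values minus the global minimum. We call $\limsup_n\sqrt n\,E\Delta_n$ the *constant* of the algorithm.

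Ritter [15] showed that $n^{-1/2}$ is the best order of error for passive algorithms; adaptive algorithms are much faster [7]. When $n$ is known beforehand, Calvin [6] obtained the constant $0.5457$ from the quantiles of the Beta(2/3, 2/3) distribution, but these sites are not composite. Independent, identically distributed sites are composite and give at best $0.6623$ [1]. Sampling schemes between the equispaced and the Poisson case are analyzed in [12].

The closest earlier work is by Al-Mharmah and Calvin [2], who applied the beta quantile function to the dyadic sequence. Their main theorem states that the normalized mean error of this composite algorithm oscillates between $0.5457$ and $0.5705$. It leaves open how small the constant of a composite algorithm can be, whether the non-composite value can be reached, and whether dependent random sites can help. We know of no later improvement of the value $0.5705$.

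Our main result (Theorem 5.2) is that there is a smallest constant $C^*$ among all composite passive algorithms, that a deterministic algorithm attains it, and that
$$0.548<C^*<0.553 .$$
Relative to the non-composite value, the algorithm of [2] loses $4.55\%$. We give an explicit algorithm that loses less than $1.34\%$, and we show that a loss of more than $0.43\%$ is unavoidable. We identify $C^*$ as a limit of finite-dimensional minima. We do not obtain it in closed form, and the algorithm attaining it is not explicit.

The error is not a sum of contributions of separate gaps, because an observation is useful even when it is not adjacent to the minimizer. This interaction is the main obstacle to a lower bound. It is also what our algorithm exploits.

Section 2 sets the notation. Section 3 uses the path decomposition at the minimum to reduce the error to a translation-invariant functional. Section 4 analyzes the explicit algorithm, and Section 5 proves the main result. An inequality for irregular grids is proved in an appendix.

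## 2. Notation and terminology

Let $X$ be standard Brownian motion on $[0,1]$, with minimum $M$ attained at $T$. For a finite set $G$ put $\Delta(G)=\min_{t\in G}X(t)-M$. A composite passive algorithm is a sequence $(t_i)$ in $[0,1]$, possibly random with any joint law, that is independent of $X$. Its error is $\Delta_n=\Delta(\{t_1,\dots,t_n\})$.

Let $H$ and $h$ be the distribution function and the density of the Beta(2/3, 2/3) law, and let $\xi(t)=1/(\pi\sqrt{t(1-t)})$. With $\mathcal B$ the beta function,
$$h\ge\tfrac12,\qquad \frac{\xi}{\sqrt h}=\gamma h,\qquad \gamma=\frac{\mathcal B(2/3,2/3)^{3/2}}{\pi}=0.9366069\ldots \tag{1}$$

A *grid* is a finite set $D\subset[0,1]$ containing $0$ and $1$. We write $|D|$ for its number of gaps, and call the length of its longest gap its *mesh*. A sequence $x_1,x_2,\dots$ in $[0,1]$ generates the grids
$$D_n=\{0,1,x_1,\dots,x_{n-1}\}.$$
The sequence is *well spread* if the mesh of $D_n$ is $O(1/n)$. The algorithm associated with it observes $X$ at $0,1,H^{-1}(x_1),H^{-1}(x_2),\dots$.

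Let $R$ be a two-sided Bessel process: $(R(s))_{s\ge0}$ and $(R(-s))_{s\ge0}$ are independent 3-dimensional Bessel processes started at $0$. For a nonempty closed set $G\subset\mathbb R$ put $W(G)=\inf_{s\in G}R(s)$. By [3],
$$\beta:=\int_0^1EW(\mathbb Z-x)\,dx=-\frac{\zeta(1/2)}{\sqrt{2\pi}}=0.5825971\ldots$$
The non-composite constant mentioned above is $\gamma\beta=0.5456645\ldots$.

For finite $G$ define
$$J(G)=\int_{\min G}^{\max G}EW(G-x)\,dx .$$
Bessel scaling gives $J(aG+b)=a^{3/2}J(G)$ for $a>0$. Suppose that $[0,1]$ is cut into cells of lengths $\ell_k$, and that a grid $D$ contains a rescaled copy of a grid $D^{(k)}$ on the $k$th cell. Since adding points decreases $W$,
$$J(D)\le\sum_k\ell_k^{3/2}J(D^{(k)}). \tag{2}$$

We will describe sequences through increasing families of grids $D(\lambda)$ with mesh $O(1/\lambda)$. Suppose that $\limsup|D(\lambda)|/\lambda\le a$ and $\limsup\sqrt\lambda\,J(D(\lambda))\le b$ as $\lambda\to\infty$. List the interior points in order of appearance. For $a'>a$ and large $n$ we then have $D_n\supset D(\lfloor n/a'\rfloor)$. Hence the sequence is well spread and
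$$\limsup_n\sqrt n\,J(D_n)\le b\sqrt a. \tag{3}$$

## 3. Path decomposition and localization

Consider Brownian motion on $[0,L]$, again with minimum $M$ at $T$. The density of $T$ is $1/(\pi\sqrt{t(L-t)})$. Given $T$, the two path fragments seen from the minimum are independent Brownian meanders (Denisov [9]). A meander of length $u$ has density $\sqrt{\pi u/2}/R(u)$ with respect to the Bessel process on $[0,u]$ (Imhof [11]). These facts combine as follows.

**THEOREM 3.1** ([9, 11]). *For every nonnegative measurable $F$,*
$$EF\big(T,(X(T+s)-M)_{-T\le s\le L-T}\big)=\frac12\int_0^LE\,\frac{F\big(t,(R(s))_{-t\le s\le L-t}\big)}{R(-t)R(L-t)}\,dt .$$

The next lemma says that $W(G)$ depends essentially on the part of $G$ near the origin.

**LEMMA 3.2.** *(a) There is a function $\varepsilon(A)$, tending to $0$ as $A\to\infty$, such that $\|W(G)-W(G')\|_2\le\varepsilon(A)$ whenever $A\ge2$ and the sets $G,G'$ meet $[-2,2]$ and agree on $[-A,A]$.*

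*(b) Fix $A$. If each point of a finite set $G\subset[-A,A]$ is moved by at most $\delta$, the change in $W(G)$ tends to $0$ in $L^2$ as $\delta\to0$, uniformly in $G$.*

*Proof.* Let $R^*=\max_{|s|\le2}R(s)$. The difference in (a) is at most $R^*1\{\inf_{|s|\ge A}R(s)\le R^*\}$, which tends to $0$ in $L^2$ because $R$ is transient. The change in (b) is bounded by the modulus of continuity of $R$ on $[-A-1,A+1]$ when $\delta\le1$. ∎

We can now extend the localization used in [2, 3] to arbitrary grids.

**THEOREM 3.3.** *As $\delta\to0$, uniformly over grids $D$ of mesh at most $\delta$,*
$$E\Delta(H^{-1}(D))=\gamma J(D)+o(\sqrt\delta).$$

*Proof.* It suffices to consider an arbitrary sequence of such grids with $\delta\to0$. Put $G=H^{-1}(D)$ and $Z_t=1/(2R(-t)R(1-t))$. Since $ER(u)^{-1}=\sqrt{2/(\pi u)}$ and $ER(u)^{-2}=1/u$, we have $EZ_t=\xi(t)$ and $\|Z_t\|_2=\pi\xi(t)/2$. By Theorem 3.1,
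$$E\Delta(G)=\int_0^1E[W(G-t)Z_t]\,dt .$$

Fix $t\in(0,1)$, and put $x=H(t)$ and $G'=(D-x)/(\delta h(t))$. Both $G'$ and $(G-t)/\delta$ meet $[-2,2]$, by (1). The increasing map
$$y\mapsto\big(H^{-1}(x+\delta h(t)y)-t\big)/\delta$$
takes the first set onto the second, and it converges locally uniformly to the identity.

For $A\ge3$, let $Y$ be the minimum over $G'\cap[-A,A]$ of the two-sided Bessel process $s\mapsto\delta^{-1/2}R(\delta s)$. Lemma 3.2 gives
$$\limsup_{\delta\to0}\|\delta^{-1/2}W(G-t)-Y\|_2\le\varepsilon(A-1),\qquad|EY-EW(G')|\le\varepsilon(A).$$
The variable $Y$ is bounded in $L^2$ and measurable with respect to $\mathcal F_\delta=\sigma(R(s):|s|\le A\delta)$. By backward martingale convergence and Blumenthal's zero–one law, $E[Z_t\mid\mathcal F_\delta]\to\xi(t)$ in $L^2$. Thus $E[YZ_t]-\xi(t)EY\to0$. Letting $A\to\infty$ and using scaling, we obtain
$$\delta^{-1/2}\Big(E[W(G-t)Z_t]-\frac{\xi(t)}{\sqrt{h(t)}}\,EW(D-H(t))\Big)\to0 .$$
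The left side is bounded in absolute value by a constant multiple of $\xi(t)$, so we may integrate over $t$. By (1), the second term in the parentheses integrates to $\gamma J(D)$. ∎

## 4. An explicit algorithm and its error

We begin with a simpler algorithm, built on the sequence of de Bruijn and Erdős [5]:
$$x_k=\log_2(2k+1)\bmod1,\qquad k\ge1 .$$
Modulo $1$, the grid $D_m$ consists of the points $\log_2k$ with $m\le k<2m$. Its gaps are therefore the intervals
$$I_k=[\log_2k,\log_2(k+1)]\bmod1,\qquad m\le k<2m,$$
of lengths $|I_k|\sim1/(k\ln2)$. The point $x_k$ nearly bisects $I_k$.

For fixed $A$, all but $O(A)$ of these gaps have $A$ neighbors on each side whose lengths agree with their own up to a factor $1+O(A/m)$. Lemma 3.2 gives $J(D_m)=(\beta+o(1))\sum_k|I_k|^{3/2}$. By Theorem 3.3, the associated algorithm satisfies
$$\sqrt n\,E\Delta_n\to\gamma\beta\,\frac{2-\sqrt2}{(\ln2)^{3/2}}\approx0.5539. \tag{4}$$

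This algorithm bisects neighboring gaps one after another. A new site is more useful, however, when the nearby gaps have not yet been bisected. We therefore scatter the order of the bisections.

**The algorithm.** Put $u_k=k^2\sqrt2\bmod1$. Observe $X$ at $0$ and $1$, and then at the sites $H^{-1}(x_k)$, $k\ge1$, in increasing order of $k/(4+u_k)$.

The following theorem supplies the estimates for this algorithm and for the lower bound. Its proof is in the appendix.

**THEOREM 4.1.** *Let $q=0.648/\sqrt{2\pi}$.*

*(a) For every $K$ there is a constant $C_K$ such that, if $0=s_0\le s_1\le\dots\le s_n=n$ and $v_i=s_i-s_{i-1}\le K$ for all $i$, then*
$$J(\{s_0,\dots,s_n\})\ge\beta n+q\sum_{i=1}^n(\sqrt{v_i}-1)^2-C_K\sqrt n .$$

*(b) The cost of deleting one site from the integer lattice satisfies*
$$w:=\int_{\mathbb R}E\big[W((\mathbb Z\setminus\{0\})-x)-W(\mathbb Z-x)\big]\,dx\le\frac1{\sqrt{2\pi}} .$$

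Part (a) charges every gap for its deviation from the mean length, whatever the order of the gaps. Part (b) is a form of a known result on the mean difference between the two lowest values of a Gaussian random walk; see [14, 16]. We include it because it follows from the same calculation.

**THEOREM 4.2.** *Put $p(y)=\min\{1,4(y-1)\}$ and*
$$e(p)=\beta\big(1+(\sqrt2-1)p^2\big)+\frac{p(1-p)}{2\sqrt{2\pi}} .$$
*The algorithm above satisfies*
$$\limsup_{n\to\infty}\sqrt n\,E\Delta_n\le\frac{3\gamma}{4(\ln2)^{3/2}}\int_1^2y^{-3/2}e(p(y))\,dy=0.55296\ldots \tag{5}$$

*Proof.* We first consider a lattice with some odd sites deleted. For $\theta\in\{0,1\}^{\mathbb Z}$ let $\Pi(\theta)=\mathbb Z\setminus\{2i+1:\theta_i=1\}$. Let $W_1\le W_2$ be the two smallest values of $R(j-x)$, $j\in\mathbb Z$, attained at $j=\sigma_1,\sigma_2$. Then
$$\begin{aligned}W(\Pi(\theta)-x)\le W_1&+\sum_i\theta_i\,(W_2-W_1)\,1\{\sigma_1=2i+1\}\\&+\sum_{i\ne j}\theta_i\theta_j\,\big(W(2\mathbb Z-x)-W_2\big)\,1\{\sigma_1=2i+1,\ \sigma_2=2j+1\},\end{aligned}$$
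with equality when every $\theta_i$ is $1$. Integration gives
$$\int_0^2EW(\Pi(\theta)-x)\,dx\le2\beta+\sum_i\alpha_i\theta_i+\sum_{i\ne j}\alpha_{ij}\theta_i\theta_j, \tag{6}$$
where the coefficients are nonnegative and do not depend on $\theta$. By translation, $\sum\alpha_i=w$. By the case of equality, $\sum\alpha_{ij}=2(\sqrt2-1)\beta-w$.

Now let $D(m)$ consist of $0$, $1$ and all $x_k$ with $k<m(1+u_k/4)$. Its image under $H^{-1}$ is an initial segment of the algorithm's sites. Put
$$\theta_k=1\{u_k\le4(k/m-1)\},\qquad k\in\mathbb Z .$$
Then $D(m)$ consists of the endpoints of the intervals $I_k$, $m\le k<2m$, together with those $x_k\in I_k$ for which $\theta_k=0$.

Fix an integer $A\ge2$. For all but $O(A)$ values of $k\in[m,2m)$, the intervals $I_{k-A},\dots,I_{k+A}$ have indices in $[m,2m)$ and are consecutive in $[0,1]$. Rescale so that $I_k$ becomes $[0,2]$. The points of $D(m)$ in these intervals then differ from the corresponding points of $\Pi((\theta_{k+i})_i)$ by $o(1)$, uniformly in $k$. Each exceptional interval contributes $O(m^{-3/2})$ to $J(D(m))$. Applying Lemma 3.2 and (6), and then letting $A\to\infty$, we get
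$$J(D(m))\le\sum_{k=m}^{2m-1}\Big(\frac{|I_k|}2\Big)^{3/2}\Big(2\beta+\sum_i\alpha_i\theta_{k+i}+\sum_{i\ne j}\alpha_{ij}\theta_{k+i}\theta_{k+j}\Big)+o(m^{-1/2}).$$

For $i\ne j$ and integers $(a,b)\ne(0,0)$, the polynomial $\sqrt2\,(a(k+i)^2+b(k+j)^2)$ in $k$ is nonconstant and has an irrational leading coefficient. By Weyl's theorem and criterion [13, Chapter 1], the pairs $(u_{k+i},u_{k+j})$ are uniformly distributed in the unit square. Hence the triples $(k/m,u_{k+i},u_{k+j})$, $m\le k<2m$, are asymptotically uniform on $[1,2]\times[0,1]^2$.

The coefficients in (6) are summable. In the limit we may therefore replace $\theta_{k+i}$ by $p(k/m)$ and $\theta_{k+i}\theta_{k+j}$ by $p(k/m)^2$. Theorem 4.1(b) gives
$$2\beta+wp+\big(2(\sqrt2-1)\beta-w\big)p^2\le2e(p),\qquad0\le p\le1,$$
and so
$$\limsup_m\sqrt m\,J(D(m))\le\int_1^2(2y\ln2)^{-3/2}\,2e(p(y))\,dy .$$
Likewise $|D(m)|/m\to1+\int_1^2(1-p(y))\,dy=9/8$. The inequality in (5) now follows from (3) and Theorem 3.3.

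For the numerical value, the integrals over $[1,2]$ of $y^{-3/2}$, $y^{-3/2}p^2$ and $y^{-3/2}p(1-p)$ are elementary. They equal $0.5857864\ldots$, $0.4392486\ldots$ and $0.0350816\ldots$, respectively. ∎

## 5. Optimal composite algorithms

To obtain a lower bound from Theorem 4.1(a), we show that the gaps of a sequence cannot stay nearly equal. We use the entropy of the gaps, a familiar tool in the study of interval splitting; see [17].

**LEMMA 5.1.** *For any sequence in $[0,1]$, let $Q_n$ be the sum of the square roots of the gap lengths of $D_n$. Then*
$$\liminf_{n\to\infty}\frac{Q_n}{\sqrt n}\le\rho:=\frac{2(\sqrt2-1)}{\sqrt{\ln2}}=0.995042\ldots$$

*Proof.* Let $\eta(p)=-p\ln p-(1-p)\ln(1-p)$. We first show that
$$\eta(p)\ge\frac4{\rho^2}\big(\sqrt p+\sqrt{1-p}-1\big)^2,\qquad0\le p\le1. \tag{7}$$
For $0<p<1$ put $y=(2p-1)^2$ and $z=\sqrt{1-y}$, and divide both sides by $(1-y)\ln2$. We have $\eta(p)=\ln2-\sum_{k\ge1}y^k/(2k(2k-1))$, and the sum equals $\ln2$ at $y=1$. The left side therefore becomes a power series in $y$ with nonnegative coefficients. Its first four terms show that it is at least
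$$1+0.27y+0.15y^2+0.11y^3 .$$
The right side becomes $(1+\sqrt2)^2/(1+\sqrt{1+z})^2$. This is convex in $z$, is less than $1.46$ at $z=0$, and equals $1$ at $z=1$. It is thus at most
$$1+0.46(1-z)\le1+0.23(y+y^2).$$
The two polynomials differ by $0.04y(1-y)^2+0.07y^3\ge0$, which proves (7).

Let $\mathcal E_n=-\sum\ell\ln\ell\le\ln n$, where the sum is over the gap lengths of $D_n$. If $x_n$ divides a gap of length $\ell$ in the proportions $p$ and $1-p$, then
$$\mathcal E_{n+1}-\mathcal E_n=\ell\,\eta(p),\qquad Q_{n+1}-Q_n=\sqrt\ell\,\big(\sqrt p+\sqrt{1-p}-1\big).$$
By (7), $\sum_{n<N}(Q_{n+1}-Q_n)^2\le(\rho^2/4)\ln N$. The Cauchy–Schwarz inequality then gives
$$\sum_{n<N}\frac{Q_{n+1}-Q_n}{\sqrt n}\le\frac\rho2(1+\ln N).$$
If $Q_n\ge r\sqrt n$ for all large $n$, summation by parts shows that the left side is at least $(r/2)\ln N-O(1)$. Hence $r\le\rho$. ∎

For $N\ge3$ define
$$c_N=\min_{x_1,\dots,x_{N-2}\in[0,1]}\ \frac1{\ln N}\sum_{n=1}^{N-1}\frac{J(D_n)}{\sqrt n}.$$
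The minimum exists by Lemma 3.2(b) and compactness. Our main result is the following.

**THEOREM 5.2.** *The limit $C^*=\gamma\lim_{N\to\infty}c_N$ exists and has these properties.*

*(a) Every composite passive algorithm, deterministic or random, satisfies $\limsup_n\sqrt n\,E\Delta_n\ge C^*$.*

*(b) Some deterministic composite passive algorithm satisfies $\limsup_n\sqrt n\,E\Delta_n=C^*$.*

*(c) $0.548<\gamma\big(\beta+2q(1-\rho)\big)\le C^*<0.553$.*

*Proof.* Put $c_*=\liminf c_N$. For any deterministic or random sequence, averaging $\sqrt n\,EJ(D_n)$ with weights $1/n$ shows that
$$\limsup_n\sqrt n\,EJ(D_n)\ge\limsup_Nc_N. \tag{8}$$
In particular $c_*$ is finite, by the sequence used in (4).

*Step 1: arbitrary algorithms.* Given an algorithm $(t_i)$ and $m\ge2$, form a new sequence. Fill every $m$th place with the successive terms of $\frac12,\frac14,\frac34,\frac18,\dots$, and fill the other places with $H(t_1),H(t_2),\dots$. The mesh of its grid $D_n$ is $O(1/n)$, with a nonrandom constant. Moreover, $H^{-1}(D_n)$ contains the first $(1-1/m)n-O(1)$ sites of the given algorithm. Theorem 3.3, applied conditionally on the sites, and (8) give
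$$(1-1/m)^{-1/2}\limsup_n\sqrt n\,E\Delta_n\ge\gamma c_* .$$
Letting $m\to\infty$ shows that every algorithm has constant at least $\gamma c_*$.

*Step 2: from an average over $n$ to every large $n$.* We show that for each $\epsilon>0$ there is a well-spread deterministic sequence with
$$\limsup_n\sqrt n\,J(D_n)<c_*+\epsilon. \tag{9}$$
The idea is to repeat a good finite sequence periodically on a logarithmic time scale, with different phases in different cells.

Fix $N$, and let $D_1,\dots,D_{N-1}$ attain $c_N$. Write $\mu=N^ky$, with $k$ an integer and $1\le y<N$, and put
$$f_1(\mu)=1+2/y,\qquad f_2(\mu)=\sqrt y\,J(D_{\lfloor y\rfloor}).$$
For $\mu\ge1$, let $F(\mu)$ consist of a copy of $D_{\lfloor y\rfloor}$ on each of $N^k$ equal cells. Let $\bar F(\mu)$ be the union of the grids $F(\mu')$ over $1\le\mu'\le\mu$. The earlier values of $k$ contribute at most $N^k+N^{k-1}+\dots\le2N^k$ gaps. Together with (2), this gives
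$$|\bar F(\mu)|\le\mu f_1(\mu),\qquad\sqrt\mu\,J(\bar F(\mu))\le f_2(\mu),$$
and the mesh of $\bar F(\mu)$ is at most $N/\mu$. The means $\bar f_i=(\ln N)^{-1}\int_1^Nf_i(y)\,dy/y$ satisfy $\bar f_1\le1+2/\ln N$ and $\bar f_2\le c_N$.

Cut $[0,1]$ into cells of lengths $\ell_j=\log_N(j+1)-\log_Nj$, $m\le j<Nm$. For large $\lambda$, let $D(\lambda)$ consist of a copy of $\bar F(\lambda\ell_j)$ on the $j$th cell, for every $j$. This family is increasing, has mesh at most $N/\lambda$, and satisfies
$$\frac{|D(\lambda)|}\lambda\le\sum_j\ell_jf_1(\lambda\ell_j),\qquad\sqrt\lambda\,J(D(\lambda))\le\sum_j\ell_jf_2(\lambda\ell_j).$$
We have $\log_N(\lambda\ell_j)=\log_N(\lambda/\ln N)-\log_Nj+O(1/m)$. Each sum is thus a Riemann sum over one period, with tags displaced by $O(1/m)$, for a translate of the periodic piecewise continuous function $z\mapsto f_i(N^{-z})$. As $m\to\infty$ it converges to $\bar f_i$, uniformly in $\lambda$.

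By (3), we obtain well-spread sequences whose upper limit exceeds $c_N(1+2/\ln N)^{1/2}$ by as little as we wish. Taking $N$ large with $c_N$ close to $c_*$ proves (9). By (8) and (9), $c_N\to c_*$. So $C^*=\gamma c_*$, and Step 1 proves (a).

*Step 3: attainment.* For each $j\ge0$ choose a sequence satisfying (9) with $\epsilon=2^{-j}$, and denote its grids by $D^j_n$. We pass from one sequence to the next in one small cell at a time.

List the dyadic intervals $B_1=[0,1],B_2,B_3,\dots$ in order of nonincreasing length. Bisecting $B_1,\dots,B_i$ yields a partition into $i+1$ cells, of lengths $|B_i|$ or $|B_i|/2$. Form a grid $F_i(\lambda)$ by placing a copy of $D^j_{\lceil2^{-j}\lambda\rceil}$ on each cell of length $2^{-j}$. For fixed $i$ its mesh is $O(1/\lambda)$. By (2) and Theorem 3.3, there is $\lambda_i\ge1$ such that
$$\sqrt\lambda\,E\Delta\big(H^{-1}(F_i(\lambda))\big)\le\gamma\big(c_*+2|B_i|\big)\qquad\text{for all }\lambda\ge\lambda_i. \tag{10}$$
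We may assume that $\lambda_{i+1}\ge2\lambda_i$.

Now put $F(\lambda)=F_i(\lambda)$ for $\lambda_i\le\lambda<\lambda_{i+1}$, and let $\bar F(\lambda)$ be the union of these grids up to time $\lambda$. Points leave $F$ only at the times $\lambda_a$, and at most $|B_a|\lambda_a$ of them leave at time $\lambda_a$. For $\lambda_i\le\lambda<\lambda_{i+1}$ we therefore have
$$|\bar F(\lambda)|\le\lambda+i+1+\lambda\sum_{a\le i}|B_a|\,2^{a-i}=(1+o(1))\lambda .$$
Observe $X$ at the points of $H^{-1}(\bar F(\lambda))$ in order of appearance. For any $\epsilon\in(0,1)$ and large $n$, the first $n$ sites contain $H^{-1}(F((1-\epsilon)n))$. By (10), the constant of this algorithm is at most $\gamma c_*$. With (a), this proves (b).

*Step 4: numerical bounds.* Take a sequence satisfying (9). Apply Theorem 4.1(a) to $nD_n$, counting repeated points as gaps of length zero. Since $\sum v_i=n$ and $\sum\sqrt{v_i}=\sqrt n\,Q_n$,
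$$\sqrt n\,J(D_n)=\frac{J(nD_n)}n\ge\beta+2q\Big(1-\frac{Q_n}{\sqrt n}\Big)-O(n^{-1/2}).$$
Lemma 5.1 and (9) now give $c_*\ge\beta+2q(1-\rho)$, and $\gamma(\beta+2q(1-\rho))=0.54806\ldots$. The upper bound in (c) follows from (a) and Theorem 4.2. ∎

The comparison in [2] showed that a particular deterministic algorithm beats independent, identically distributed sampling. By Theorem 5.2, no form of randomization improves on the best deterministic composite algorithm. Also, (4) and (5) show that the de Bruijn–Erdős sequence, which is extremal for the longest gap [5], is not optimal for the mean error when used in its natural order.

## Appendix

### PROOF OF THEOREM 4.1

We express $J$ through a Gaussian random walk killed below zero, and compare an irregular grid with the integer lattice by an $L^2$ estimate. For equal steps, the connection between the discretization error, ladder heights and the zeta function is classical; see [3, 8].

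Let $P_v$ denote convolution with the $N(0,v)$ law, and let $\langle\cdot,\cdot\rangle$ denote the integral of a product over $\mathbb R$. Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be independent copies of the first positive value of a standard Gaussian random walk. Put
$$V(x)=2^{-1/2}\sum_{k\ge0}P(\Lambda_1+\dots+\Lambda_k\le x),$$
so that $V=0$ on $(-\infty,0)$. We use three standard facts.

1. $E\Lambda=2^{-1/2}$ and $|1-Ee^{i\omega\Lambda}|^2=1-e^{-\omega^2/2}$, by the Wiener–Hopf factorization [10, Chapter XVIII].
2. $P_1V(x)=V(x)$ for $x\ge0$; see [4].
3. $V(x)=x+b_0+O(e^{-\delta x})$ on $[0,\infty)$, for some $b_0$ and $\delta>0$. This is Stone's renewal theorem [18], which applies because $\Lambda$ has a density and exponential moments.

For functions supported on $[0,\infty)$ put $S_vf=1_{[0,\infty)}P_vf$. On $L^2[0,\infty)$ this operator is self-adjoint and $0\le S_v\le I$. Define
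$$g_v=P_vV-V,\qquad r_v=S_vV-V=1_{[0,\infty)}g_v,\qquad\Phi(v)=2\langle V,r_v\rangle .$$
By fact 2, $r_1=0$. By fact 3, $g_v$ is bounded and decays exponentially at $\pm\infty$. For $v>0$ the same holds for the derivatives of $P_vV$ of order at least two. These bounds are locally uniform in $v$, and they justify the differentiations and uses of Fubini's theorem below. They also show that $\Phi$ is continuous on $[0,\infty)$.

*Step 1: an identity for $J$.* Let $G=\{s_0,\dots,s_n\}$, where $0=s_0\le\dots\le s_n=L$, $L$ is a positive integer, and the gaps $v_i$ are at most $K$. Let $X$ be Brownian motion on $[0,L]$. For $x\ge0$,
$$S_{v_1}\cdots S_{v_n}V(x)=E\big[V(x+X(L));\ x+M+\Delta(G)\ge0\big].$$
Subtract $E[V(x+X(L));\,x+M\ge0]$, which does not depend on $G$, and integrate against $2V(x)\,dx$. With the substitution $y=-(x+M)$, Theorem 3.1 shows that the result is
$$\tilde J(G)=\int_0^LE\int_0^{W(G-t)}\frac{V(R(-t)-y)}{R(-t)}\cdot\frac{V(R(L-t)-y)}{R(L-t)}\,dy\,dt. \tag{11}$$

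Write $W=W(G-t)$. Since $G$ contains $0$ and $L$, both arguments of $V$ are nonnegative. By fact 3, each quotient differs from $1$ by at most $C+W$ divided by its denominator, for some constant $C$. Also $W\le\max_{|s|\le K}R(s)$, so all moments of $W$ are bounded in terms of $K$. The Cauchy–Schwarz inequality, the independence of the two halves of $R$, and $ER(s)^{-2}=1/|s|$ give
$$|\tilde J(G)-J(G)|\le C'_K\int_0^L\Big(\frac1{\sqrt t}+\frac1{\sqrt{L-t}}+\frac1{\sqrt{t(L-t)}}\Big)dt=O_K(\sqrt L). \tag{12}$$
In particular $\tilde J(G)$ is finite. Let $G_0=\{0,1,\dots,L\}$. Since $S_1V=V$,
$$\tilde J(G)-\tilde J(G_0)=2\langle V,\ S_{v_1}\cdots S_{v_n}V-V\rangle. \tag{13}$$

*Step 2: separating the gaps.* Let $f$ be a bounded, exponentially decaying function on $[0,\infty)$. Put $f^+=S_vf+r_v$, so that $S_v(V+f)=V+f^+$. By symmetry of $S_v$,
$$2\langle V,f^+\rangle=2\langle V,f\rangle+2\langle r_v,f\rangle+\Phi(v).$$
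On the other hand, $S_v^2+(I-S_v)^2\le I$, and so
$$\begin{aligned}\|f^+\|^2&=\|S_vf\|^2+2\langle r_v,f\rangle-2\langle r_v,(I-S_v)f\rangle+\|r_v\|^2\\&\le\|S_vf\|^2+\|(I-S_v)f\|^2+2\langle r_v,f\rangle+2\|r_v\|^2\\&\le\|f\|^2+2\langle r_v,f\rangle+2\|r_v\|^2 .\end{aligned}$$
The term $\langle r_v,f\rangle$, which carries the interaction between gaps, cancels on subtraction. Thus $2\langle V,f\rangle-\|f\|^2$ increases by at least $\Phi(v)-2\|r_v\|^2$ when $f$ is replaced by $f^+$. Starting from $f=0$ and taking $v=v_n,\dots,v_1$, we obtain
$$2\langle V,\ S_{v_1}\cdots S_{v_n}V-V\rangle\ge\sum_{i=1}^n\big(\Phi(v_i)-2\|r_{v_i}\|^2\big). \tag{14}$$

*Step 3: Fourier calculations.* The distribution $V''$ has Laplace transform $z/(\sqrt2\,(1-Ee^{-z\Lambda}))$ for $\operatorname{Re}z>0$. This function extends continuously to the imaginary axis and grows at most linearly. With $s=\omega^2/2$, fact 1 gives
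$$|\widehat{V''}(\omega)|^2=\frac s{1-e^{-s}},\qquad\hat g_v(\omega)=\frac{1-e^{-vs}}{2s}\,\widehat{V''}(\omega).$$
The heat equation and Plancherel's theorem yield, for $v>0$,
$$\Phi''(v)=\tfrac12\|(P_{v/2}V)''\|^2=\frac1{4\pi}\int_{\mathbb R}\frac{se^{-vs}}{1-e^{-s}}\,d\omega=\frac{\zeta(3/2,v)}{4\sqrt{2\pi}}, \tag{15}$$
where $\zeta(3/2,v)=\sum_{k\ge0}(v+k)^{-3/2}$. Plancherel's theorem also gives
$$2\langle g_v,g_1\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{1-e^{-v\omega^2/2}}{\omega^2}\,d\omega=\sqrt{\frac v{2\pi}} .$$
By symmetry of $P_v$,
$$2\|g_v\|^2=2\langle V,g_{2v}-2g_v\rangle=\Phi(2v)-2\Phi(v).$$
Since $\Phi(1)=0$, the last two identities show that $\Phi(2)=2\|g_1\|^2=1/\sqrt{2\pi}$.

The function $g_1$ vanishes on $[0,\infty)$. Hence $r_v$ is also the restriction of $g_v-\sqrt v\,g_1$ to that half-line, and
$$2\|r_v\|^2\le2\|g_v-\sqrt v\,g_1\|^2=\Phi(2v)-2\Phi(v)-\frac v{\sqrt{2\pi}} .$$
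It follows that
$$\Phi(v)-2\|r_v\|^2\ge\chi(v):=3\Phi(v)-\Phi(2v)+\frac v{\sqrt{2\pi}},\qquad\chi(1)=0. \tag{16}$$

*Step 4: convexity of $\chi$.* Fix $v>0$. Let $Y$ have the gamma distribution with shape $3/2$ and rate $v$, and put $Z=e^{-Y/2}$. Then $EZ^k=(v/(v+k/2))^{3/2}$. With $a=\frac34-2^{-1/2}>0$ and $b=2^{-3/2}$, formula (15) gives
$$\sqrt{2\pi}\,v^{3/2}\chi''(v)=\frac34E\frac1{1-Z^2}-b\,E\frac1{1-Z}=a\,E\frac1{1-Z^2}+b\,E\frac1{1+Z}.$$
The trapezoidal inequality for convex functions shows that
$$E\frac1{1-Z^2}=v^{3/2}\zeta(3/2,v)\ge2v+\tfrac12 .$$
Put $y=2v/(2v+1)$, so that $EZ=y^{3/2}$. The maximum of $\sqrt y/(1+y^{3/2})$ is $2^{2/3}/3<0.53$. By Jensen's inequality,
$$E\frac1{1+Z}\ge\frac1{1+y^{3/2}}\ge1-0.53y=0.47+\frac{0.53}{2v+1}.$$
Therefore
$$\begin{aligned}\sqrt{2\pi}\,v^{3/2}\chi''(v)&\ge a(2v+1)+\frac{0.53\,b}{2v+1}-\frac a2+0.47\,b\\&\ge2\sqrt{0.53\,ab}-\frac a2+0.47\,b=0.32402\ldots>0.324 .\end{aligned}$$
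The second derivative of $(\sqrt v-1)^2$ is $v^{-3/2}/2$. Thus $\chi(v)-q(\sqrt v-1)^2$ is convex on $[0,\infty)$, and its tangent at $v=1$ gives
$$\chi(v)\ge\chi'(1)(v-1)+q(\sqrt v-1)^2,\qquad v\ge0. \tag{17}$$

*Step 5: conclusion.* For (a) take $L=n$, so that $\sum(v_i-1)=0$. By (13), (14), (16) and (17),
$$\tilde J(G)\ge\tilde J(G_0)+q\sum_{i=1}^n(\sqrt{v_i}-1)^2 .$$
Since $G_0\subset\mathbb Z$, we have $J(G_0)\ge\beta n$. Applying (12) to $G$ and to $G_0$ proves (a).

For (b) take $L=2m$ and $G=G_0\setminus\{m\}$. By (13) and $S_1V=V$,
$$\tilde J(G)-\tilde J(G_0)=2\langle V,S_1^{m-1}r_2\rangle=\Phi(2)=\frac1{\sqrt{2\pi}} .$$
Write this difference using (11), with $t=m+x$. The inner integral runs from $W(G_0-t)$ to $W(G-t)$, and its integrand is nonnegative. As $m\to\infty$ with $x$ fixed, these endpoints converge almost surely to $W(\mathbb Z-x)$ and $W((\mathbb Z\setminus\{0\})-x)$. The integrand converges to $1$, by fact 3 and the transience of $R$. Fatou's lemma gives $w\le1/\sqrt{2\pi}$. ∎
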